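# On Jammed OR Many-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloom filter inputs carry $\ln 2$ bits per use of the OR channel when the receiver only checks which filters the output contains, and up to one bit when it decodes jointly. The containment check never misses a transmitted codeword, whatever "1"s are added to the output. We ask whether a scheme that resists added "1"s can keep the gain of joint decoding.

There are $N$ independently active users with $N^{\gamma+o(1)}$ messages each. The mean number of active users is $N_a=N^{\beta+o(1)}\to\infty$, where $0\le\beta<1$. A jammer that knows the code and the transmitted codewords adds up to $J$ "1"s, an asymptotic fraction $\rho<1$ of the block. The receiver must output $O(N_a)$ user–message pairs that include all the transmitted ones. We find the optimal sum rate, with a strong converse, on both sides of a transition at $J$ of order $\ln^2N$. If $J/\ln^2N\to\infty$, Bloom filters with the containment check are optimal among all codes and decoders, and the rate is $\ln2$ at $\rho=0$. If $J/\ln^2N\to0$, joint decoding does strictly better exactly when $2\beta<1+\gamma$.

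## I. Introduction

In a many-access system [1], a small and unknown part of a large user population transmits in each block. Zhang and Huang [2] studied such systems over the OR channel, with Bloom filters [3] as codewords. For a fixed number of users they obtained a sum rate of one bit with joint decoding. They obtained $\ln2$ bits with *containment decoding*, which accepts every codeword contained in the output. Later work on group testing shows that joint decoding keeps an advantage in the many-access regime when activity is sparse enough [4], [5], [6].

Containment decoding has a virtue that this comparison leaves out: extra pulses cannot make it miss a user. A joint decoder rejects a contained codeword when others explain its "1"s, and a jammer can supply such an explanation. In this paper we ask how much of the gain of joint decoding survives a fully informed jammer that can only add "1"s. Since the jammer can impersonate users, we let the receiver output a list whose size is proportional to the mean number of active users.

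For independent activity and polynomially many messages, the answer turns on how the jammer's budget compares with $\ln^2N$. A much larger budget removes the whole gain, for every code and decoder, even when the block length is a power of $N$. The jammer hides one codeword behind $O(\ln N)$ decoy codewords, each costing $O(\ln N)$ pulses. Against a much smaller budget that is also a vanishing fraction of the block, a suitable joint decoder loses nothing. Earlier results on list recovery under adversarial false positives give the order of the block length [7], [8]. Here we obtain the exact constants for random activity.

Section II sets up the jammed channel, and Section III collects properties of Bloom filters. Sections IV and V treat budgets above and below $\ln^2N$, respectively.

## II. Preliminary of Jammed OR Channels

Each of $N$ users is active with probability $p=N_a/N$, independently of the others. An active user picks one of $M$ messages uniformly at random; $M=1$ is activity recognition. Throughout,
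$$N_a\to\infty,\qquad N_a=N^{\beta+o(1)},\qquad M=N^{\gamma+o(1)},\qquad 0\le\beta<1,\quad\gamma\ge0 .$$
We call a user–message pair $(u,m)$ an *item*, and put
$$n=NM,\qquad H=1-\beta+\gamma,\qquad\text{so that}\quad n/N_a=N^{H+o(1)} .$$
We write $\log$ for $\log_2$, $h_2$ for the binary entropy function, and "whp" for "with probability tending to one". The standard probability inequalities we use can be found in [9].

We identify a binary array with its set of "1"s. A code gives each item a codeword $x_{u,m}\subseteq[L]=\{1,\dots,L\}$. For a set $A$ of items, $x(A)$ is the union of their codewords. If $S$ is the set of transmitted items, the unjammed output is $Y=x(S)$.

The jammer knows the code and $S$. It picks $D\subseteq[L]$ with $|D|\le J$, and the receiver observes $y=Y\cup D$. The receiver outputs a list $\mathcal L(y)$ of at most $\ell$ items. A *miss* occurs if $S\not\subseteq\mathcal L(y)$, and its probability is taken under the worst jammer.

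With the normalization of [2], let
$$L=\lceil\Omega N_a\log N\rceil,\qquad J/L\to\rho\in[0,1),$$
where the constant $\Omega>0$ is the *cost*. The sum rate is then $H/\Omega$ bits per channel use. Note that $L=o(N)$. We call the jammer *strong* if $J/\ln^2N\to\infty$ and *weak* if $J/\ln^2N\to0$.

**Definition 1.** Given the budget $J$, the cost $\Omega$ is *feasible* if some sequence of codes and decoders with $\ell=O(N_a)$ has miss probability tending to zero. It is *strongly infeasible* if every such sequence, even with $\ell\le N_aN^{o(1)}$, has miss probability tending to one.

Two rates will appear:
$$C_{\rm B}(\rho)=\max_{\lambda>0}\ \lambda\log\frac1{1-e^{-\lambda}+\rho},\qquad 
C_{\rm Z}(\rho)=(1+\rho)\log\frac2{1+\rho}+\rho\log\rho .\tag{1}$$
We have $C_{\rm B}(0)=\ln2$ and $C_{\rm Z}(0)=1$. The second rate is the single-sender list-decoding capacity of the adversarial Z-channel (cf. [10]). It bounds the sum rate for every budget.

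**Lemma 1 (Counting bound).** Every $\Omega<H/C_{\rm Z}(\rho)$ is strongly infeasible.

*Proof:* Let the jammer fill $J$ uniformly chosen "0"s, or all of them if there are fewer. An output of weight $w+J<L$ can only come from an input of weight $w$, so
$$\sum_y\max_Y\Pr[y\mid Y]\le\sum_{w=0}^{L-J}\frac{\binom L{w+J}}{\binom{L-w}J}
=\sum_{w=0}^{L-J}\frac{\binom{L+J}{w+J}}{\binom{L+J}J}\le\frac{2^{L+J}}{\binom{L+J}J}=2^{L(C_{\rm Z}(\rho)+o(1))}.$$
Whp $|S|\ge k_0:=N_a-N_a^{2/3}$. For a fixed list, the probability that $|S|\ge k_0$ and that the list includes $S$ is at most
$$\sum_{k\ge k_0}\binom\ell k(p/M)^k\le N^{-(H-o(1))N_a}.$$
The probability of no miss is thus at most $o(1)+N^{(\Omega C_{\rm Z}(\rho)-H+o(1))N_a}$, which tends to zero. $\square$

We record another consequence of the bound on the list size. Let $Y^{(u)}$ be the output with user $u$ silenced, and let $\Xi\subseteq[L]$ be a random set independent of all activities and messages. The law of $Y^{(u)}$ is that of $Y$ given that $u$ is inactive. Hence
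$$\sum_{u,m}\Pr\big[(u,m)\in\mathcal L(Y^{(u)}\cup\Xi)\big]\le\frac{\mathbf E|\mathcal L(Y\cup\Xi)|}{1-p}\le\frac{\ell}{1-p}.\tag{2}$$

## III. Preliminary of Bloom Filters

A Bloom filter $\mathsf{BF}(L,K)$ is the set of positions hit by $K$ independent uniform hashes into $[L]$. The union of $b$ independent copies is a $\mathsf{BF}(L,bK)$. In the *Bloom code of load $\lambda$*, the $n$ codewords are independent copies with
$$K=\lceil\lambda L/N_a\rceil=\Theta(\ln N).$$

Our achievability proofs show that, whp over the code and $S$, the decoder succeeds for all jamming sets at once. Some deterministic code is then reliable even though the jammer knows it. A list longer than $\ell$ is discarded and counted as a failure.

We need three properties. The first restates Lemmas 2 and 3 of [2], and follows from symmetry and Azuma's inequality.

**Lemma 2 (Occupancy property).** Fix $T\subseteq[L]$, and let $U$ be the number of positions outside $T$ hit by a $\mathsf{BF}(L,K')$. Given $U$, these positions form a uniformly random $U$-subset of $[L]\setminus T$. Moreover,
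$$\mathbf EU=(L-|T|)\big(1-(1-1/L)^{K'}\big),\qquad \Pr[|U-\mathbf EU|>t]\le2e^{-t^2/(2K')} .$$

Whp $|S|=(1+o(1))N_a$. Take $T=\emptyset$ and $t=L/(\ln N)^{1/4}$, and apply a union bound over the $2^{|S|}$ subsets of $S$. This shows that, whp, the Bloom code satisfies
$$L-|x(S_0)|=\big(e^{-\lambda|S_0|/N_a}+o(1)\big)L\quad\text{uniformly over }S_0\subseteq S.\tag{3}$$

**Lemma 3 (Short list property).** Fix $0<\eta\le1$. For each of at most $2^L$ tests, suppose that a single $\mathsf{BF}(L,K)$ passes with probability at most $N^{-H-\eta}$. Then whp every test is passed by fewer than $t=\lceil2(\Omega+1)N_a/\eta\rceil$ items of the Bloom code.

*Proof:* For large $N$, the failure probability is at most $2^L(en/t)^tN^{-(H+\eta)t}\le2^LN^{-\eta t/2}$, which tends to zero. $\square$

For $0\le r<z\le1$ and a given load $\lambda$, define
$$\varphi_{z,r}(\theta)=\int_0^{z(e^{\lambda\theta}-1)}\log\frac{z+t}{r+t}\,dt,\qquad\theta\ge0 .$$

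**Lemma 4 (Explanation property).** The function $\varphi_{z,r}$ is strictly concave. Suppose $J+1\le rL$, fix $T,y\subseteq[L]$, and let $X$ be a Bloom filter of length $L$ with any number of hashes. The probability that
$$T\cup X\subseteq y,\qquad|y\setminus(T\cup X)|\le J,\qquad L-|T\cup X|\ge zL,\qquad|X\setminus T|\ge z(e^{\lambda\theta}-1)L$$
all hold is at most $2^{-L\varphi_{z,r}(\theta)}$.

*Proof:* With $s=ze^{\lambda\theta}$ and $d=z-r$, we have for $\theta>0$
$$\varphi_{z,r}'(\theta)=\lambda s\log\frac s{s-d}=\frac\lambda{\ln2}\sum_{i\ge1}\frac{d^i}{i\,s^{i-1}},$$
which strictly decreases in $\theta$.

For the probability bound we may assume $T\subseteq y$. Condition on $U=|X\setminus T|$, and put $J'=|y|-|T|-U$ and $Z'=L-|T|-U$. Only values with $0\le J'\le J$, $Z'\ge zL$ and $U\ge z(e^{\lambda\theta}-1)L$ matter. By Lemma 2, the conditional probability of $X\subseteq y$ is
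$$\binom{J'+U}U\Big/\binom{Z'+U}U=\prod_{i=1}^U\frac{J'+i}{Z'+i}.$$
The $i$th factor is at most $(r+t)/(z+t)$ for every $t\in[(i-1)/L,\,i/L]$. Taking logarithms and integrating gives the bound. $\square$

Lemma 4 also compares the rates in (1). For $z=e^{-\lambda}>\rho$,
$$\varphi_{z,\rho}(1)=-z\log z-(1-z+\rho)\log(1-z+\rho)+\rho\log\rho\le C_{\rm Z}(\rho),\tag{4}$$
with equality at $z=(1+\rho)/2$. The slope $\varphi_{z,\rho}'(1)$ is the quantity maximized in $C_{\rm B}(\rho)$. Strict concavity gives $\varphi_{z,\rho}'(1)<\varphi_{z,\rho}(1)$, so $C_{\rm B}(\rho)<C_{\rm Z}(\rho)$ for all $\rho\in[0,1)$.

## IV. Strong Jammers: Containment Decoding Revisited

Against a strong jammer, no scheme improves on Bloom filters with containment decoding.

**Proposition 1.** Suppose $J/\ln^2N\to\infty$ and $J/L\to\rho\in[0,1)$. Let
$$\Omega_{\rm s}=\frac{H}{C_{\rm B}(\rho)} .$$
If $\Omega>\Omega_{\rm s}$, it is feasible with a Bloom code and containment decoding. If $\Omega<\Omega_{\rm s}$, it is strongly infeasible.

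*Proof:* Let $\Omega>\Omega_{\rm s}$, and let $\lambda$ attain the maximum in (1). Choose $w\in(1-e^{-\lambda}+\rho,\,1)$ with $\Omega\lambda\log(1/w)>H$. By (3), whp every array that the jammer can produce has weight at most $wL$. A fixed array of such weight contains a Bloom filter with probability at most $w^K\le N^{-\Omega\lambda\log(1/w)}$. By Lemma 3, whp each such array contains the codewords of only $O(N_a)$ items. The transmitted items are among them. This argument does not require the jammer to be strong.

The converse uses two lemmas, whose proofs are given afterwards.

**Lemma 5 (Averaging property).** Consider a finite family of subsets of $[L]$, with repetitions allowed, in which $d_j$ members contain position $j$. Let $0<\pi<1$, $0\le r<1$ and $\tau>0$. For $d_j\ge1$, let
$$q_j\ge\min\{1,\,1-(1-\pi)^{d_j-1}+r\}.$$
Then the number of members $x$ with $\prod_{j\in x}q_j<2^{-\tau}$ is at most
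$$L+\frac L\tau\Big(\frac{C_{\rm B}(r)}\pi+\log\frac1\pi\Big).$$

**Lemma 6 (Redrawing property).** Let $\mu$ be the law of finitely many independent bits. Let $I$ be a subset of the bits, and let $q>0$ be the $\mu$-probability that they are not all zero. Let $\omega$ have a law that is pointwise at most $c\mu$. On an event determined by $\omega$ on which $\omega_I=0$, replace $\omega_I$ by a fresh sample from its $\mu$-marginal conditioned to be nonzero. The resulting law is pointwise at most $(c/q)\mu$.

Now let $\Omega<\Omega_{\rm s}$, and fix any code and decoder with $\ell\le N_aN^{o(1)}$. If $\rho=0$, put $\rho_1=\rho_2=0$. Otherwise use continuity of $C_{\rm B}$ on $(0,1)$ to choose $0<\rho_1<\rho_2<\rho$ with $\Omega C_{\rm B}(\rho_1)<H$. Fix constants $\kappa$ and $\varepsilon$ such that
$$\Omega C_{\rm B}(\rho_1)<\kappa<H,\qquad4\varepsilon=1-\Omega C_{\rm B}(\rho_1)/\kappa .$$
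We construct a randomized attack in three steps and analyze it in two more.

*Step 1: background noise.* Let $\lambda_j$ be the expected number of transmitted codewords containing position $j$. A fraction $\lambda_j/N_a$ of all codewords contain $j$. The average over codewords $x$ of $\sum_{j\in x}e^{-\lambda_j/3}$ is therefore
$$\frac1{N_a}\sum_j\lambda_je^{-\lambda_j/3}\le\frac{2L}{N_a}.$$
Call $x$ *light* if
$$\sum_{j\in x}e^{-\lambda_j/3}\le W:=\frac{2L}{\varepsilon N_a}=O(\ln N).\tag{5}$$
At most a fraction $\varepsilon$ of the codewords are not light. Let $\lambda_j'$ be the expected number of transmitted light codewords containing $j$.

The jammer draws independent bits $\xi_j$ with means $\sigma_j=\min\{1,\rho_2e^{\lambda_j'}\}$, and sets $\Xi=\{j:\xi_j=1\}$. The law of $\Xi$ does not depend on the activities or messages.

*Step 2: the victim.* The jammer draws a uniform fictitious message for every inactive user. Each user $u$ now has a message $m_u$, and the vector $\mathbf m=(m_u)$ is independent of the activities. Write $x_u=x_{u,m_u}$. Let $d_j$ count the users with $j\in x_u$, and let $d_j'$ count those among them whose $x_u$ is light.

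Call $\mathbf m$ *typical* if at most $2\varepsilon N$ of the $x_u$ are not light and, for all $j$,
$$|pd_j-\lambda_j|\le p^{1/3}(1+\lambda_j),\qquad|pd_j'-\lambda_j'|\le p^{1/3}(1+\lambda_j').\tag{6}$$
All these counts are sums of independent indicators. By Bernstein's inequality, each condition in (6) fails with probability at most $2\exp(-p^{-1/3}/3)$. Since $1/p$ grows polynomially, $\mathbf m$ is typical whp.

Fix a typical $\mathbf m$. For $d_j'\ge1$ put
$$q_j=1-(1-\sigma_j)(1-p)^{d_j'-1}.$$
If $0<\sigma_j<1$, then $\lambda_j'<\ln(1/\rho_2)$, and (6) gives $\sigma_j(1-p)^{d_j'-1}\ge\rho_2-o(1)\ge\rho_1$. In all cases, therefore,
$$q_j\ge\min\{1,\,1-(1-p)^{d_j'-1}+\rho_1\}.$$
Let $G$ be the set of users $u$ for which $x_u$ is light and
$$\prod_{j\in x_u}q_j\ge N^{-\kappa}.\tag{7}$$
Apply Lemma 5 to the light $x_u$, with $\pi=p$, $r=\rho_1$ and $\tau=\kappa\log N$. It gives
$$|G|\ge\big(1-2\varepsilon-\Omega C_{\rm B}(\rho_1)/\kappa-o(1)\big)N\ge\varepsilon N .$$

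The jammer picks its victim $v$ uniformly among the active members of $G$. Compare this with an *ideal experiment*, in which $v$ is drawn uniformly from $G$ and made active, while the other users are active independently with probability $p$.

Let $V$ be the number of active members of $G$. The ideal activity pattern has density $V/(p|G|)$ with respect to the real one. Given the pattern, $v$ has the same law in both experiments. Their total variation distance is thus at most
$$\mathbf E\Big|\frac V{p|G|}-1\Big|\le(\varepsilon N_a)^{-1/2}\to0 .$$
A statement that holds whp in one experiment therefore holds whp in the other.

*Step 3: the decoys.* Let $\omega$ consist of the noise bits and the activity bits of the users other than $v$. In the ideal experiment, given $\mathbf m$ and $v$, it has a product law $\mu$. Let $y(\omega)$ be the union of the noise positions and the codewords switched on in $\omega$. Initially $y(\omega)=Y^{(v)}\cup\Xi$.

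For $j\in x_v$, let $I_j$ consist of $\xi_j$ and the activity bits of the $d_j'-1$ other users whose codeword is light and contains $j$. Under $\mu$, these bits are not all zero with probability $q_j$.

The jammer visits the positions $j\in x_v$ in order. Whenever $j\notin y(\omega)$ for the current $\omega$, it redraws the bits of $I_j$, conditioned on their not all being zero. Users switched on in this way are called *decoys*.

Let $\omega'$ be the final state. Bits change only from 0 to 1, and $x_v\subseteq y(\omega')$, so $Y\subseteq y(\omega')$. The jammer makes the receiver observe $y(\omega')$. It does nothing if this exceeds its budget, if $\mathbf m$ is atypical, or if there is no victim.

By Lemma 6 and (7), in the ideal experiment,
$$\Pr[\omega'=\cdot\mid\mathbf m,v]\le N^\kappa\mu(\cdot).\tag{8}$$

*Step 4: the budget suffices whp.* We first count the pulses spent on $\Xi$, in the real experiment. There are none if $\rho=0$.

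Otherwise put $\Lambda=\frac34\ln N_a$. Since $\Pr[j\notin Y]\le e^{-\lambda_j}$, whp only $o(L)$ positions with $\lambda_j>\Lambda$ lie outside $Y$. Let $Q$ count the positions of $\Xi$ that have $\lambda_j\le\Lambda$ and lie in no transmitted light codeword. Then
$$\mathbf EQ\le\sum_j\sigma_je^{-\lambda_j'}\le\rho_2L .$$
By (5), a light codeword has at most $WN_a^{1/4}$ positions with $\lambda_j\le\Lambda$. Resampling one user's activity and message changes $Q$ by at most this amount, and changes it at all with probability at most $2p$. The Efron–Stein inequality gives
$$\operatorname{Var}Q\le N_a^{3/2}W^2+L=o(L^2).$$
Hence $|\Xi\setminus Y|\le(\rho_2+o(1))L$ whp.

We next count the pulses spent on redrawing, in the ideal experiment and given $\mathbf m$ and $v$. Redrawn noise bits cost nothing, because their positions lie in $x_v$.

A redraw at $j$ produces on average $p(d_j'-1)/q_j\le1+pd_j$ decoys, by the inequality $t/(1-e^{-t})\le1+t$. Such a decoy costs a pulse at position $i$ only if neither $i$ nor $j$ lies in $Y^{(v)}$. This event is independent of the fresh sample used at $j$. Its probability is at most
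$$(1-p)^{\max\{d_i,d_j\}-1}\le(1-p)^{(d_i-1)/2}(1-p)^{(d_j-1)/2}.$$
By (6), there is an absolute constant $c_0$ such that, for large $N$ and all $j$,
$$(1+pd_j)(1-p)^{(d_j-1)/2}\le c_0e^{-\lambda_j/3}.$$
The codewords of the victim and the decoys are light. The expected number of pulses spent on decoys is therefore at most
$$c_0^2\sum_{j\in x_v}e^{-\lambda_j/3}\ \max_{x\text{ light}}\sum_{i\in x}e^{-\lambda_i/3}\le c_0^2W^2=O(\ln^2N).$$
As the jammer is strong, Markov's inequality shows that this number of pulses is $o(J)$ whp. The total is thus at most $J$ whp.

*Step 5: the victim is missed.* In the ideal experiment, (8) and $|G|\ge\varepsilon N$ give
$$\Pr\big[\mathbf m\text{ typical},\ (v,m_v)\in\mathcal L(y(\omega'))\big]\le\frac{N^\kappa}{\varepsilon N}\sum_u\Pr\big[(u,m_u)\in\mathcal L(Y^{(u)}\cup\Xi)\big],$$
where the probabilities on the right are under the original, unconditioned law. There $m_u$ is uniform and independent of $Y^{(u)}\cup\Xi$. By (2), the right side is at most
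$$\frac{N^\kappa\ell}{\varepsilon(1-p)NM}\le N^{\kappa-H+o(1)}\to0 .$$
Together with Step 4, this shows that a miss occurs whp. $\square$

*Proof of Lemma 5:* We may take $q_j$ equal to its stated lower bound. At most $L$ members contain a position with $d_j=1$; set these aside.

For $d_j\ge2$, put $t=-(d_j-1)\ln(1-\pi)\ge\pi(d_j-1)$. Then $t\log(1/q_j)\le C_{\rm B}(r)$ by (1), and $q_j\ge\pi$. Hence
$$d_j\log\frac1{q_j}\le\frac{C_{\rm B}(r)}\pi+\log\frac1\pi .$$
Summing over $j$ bounds the total of $\sum_{j\in x}\log(1/q_j)$ over the remaining members. Markov's inequality completes the proof. $\square$

*Proof of Lemma 6:* A state with $\omega_I=0$ can only lose probability. A state with $\omega_I\ne0$ gains probability only from the state $\omega^0$ obtained by zeroing its bits in $I$. Let $\mu_I$ be the marginal of $\mu$ on $I$. By independence, $\mu(\omega^0)\mu_I(\omega_I)=(1-q)\mu(\omega)$. The new probability of $\omega$ is therefore at most
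$$c\mu(\omega)+c\mu(\omega^0)\frac{\mu_I(\omega_I)}q=\frac cq\,\mu(\omega).\qquad\square$$

An item whose codeword is covered by other transmitted codewords is called *disguised* in group testing. Lower bounds based on such items go back to Mézard and Toninelli [11] and Aldridge [12], and Lemma 5 with $r=0$ is essentially their averaging step. The converses in [5], [6] rely on transmitted items that are disguised by chance, and these need not exist when activity is sparse. Our attack creates one at small cost, and (8) limits the evidence it leaves about which item was chosen.

When $\rho=0$, the attack sends nothing but codewords of inactive users, at most $c_0W=O(\ln N)$ of them on average. In this respect it resembles the monotone adversary that shifts the threshold of community detection in [13].

The partial activity recognition phase of [2] uses a cost of $(1-\beta)/\ln2$. Prop. 1 with $M=1$ and $\rho=0$ shows that this is exactly optimal against a strong jammer. The use of hashed pulse positions for jam resistance without secret keys is due to Baird, Bahn and Collins [14]. The union bound in our achievability proof is of the standard kind used in [7], [8], where the transmitted set is also chosen adversarially. The converse is the new part of Prop. 1.

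## V. Weak Jammers

We now show that the order $\ln^2N$ in Prop. 1 cannot be lowered when $2\beta<1+\gamma$.

**Proposition 2.** Suppose $J/\ln^2N\to0$ and $J/L\to\rho\in[0,1)$. Let
$$\Omega_{\rm w}=\max\Big\{\frac H{C_{\rm Z}(\rho)},\ \frac{\min\{\beta,H\}}{\ln2}\Big\}.$$
If $\Omega>\Omega_{\rm w}$, it is feasible with a Bloom code. If $\Omega<\Omega_{\rm w}$, it is strongly infeasible.

Under these hypotheses, $\rho>0$ forces $L=o(\ln^2N)$, and hence $N_a=o(\ln N)$ and $\beta=0$.

*Proof:* Let $\Omega>\Omega_{\rm w}$. If $\beta\ge H$, then $\rho=0$ and $\Omega>H/\ln2$, so containment decoding succeeds as in Prop. 1. We may therefore assume that $\Omega C_{\rm Z}(\rho)>H$ and $\Omega\ln2>\beta$.

*Step 1: code and decoder.* Use the Bloom code whose load satisfies $e^{-\lambda}=z:=(1+\rho)/2$. By (4) and dominated convergence, we can choose $\varepsilon,\eta>0$ such that $z-\varepsilon>\rho+\varepsilon$ and $\varphi=\varphi_{z-\varepsilon,\rho+\varepsilon}$ satisfies
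$$\frac{\Omega\,\varphi(1+\varepsilon)}{1+\varepsilon}\ge H+3\eta .\tag{9}$$

If $\rho>0$, put $\alpha=\delta=0$. If $\rho=0$, first choose $\delta\in(0,1/2)$ with $\Omega(1-h_2(\delta))\ln2>\beta$. Then choose a constant $\alpha\in(0,\delta/6)$ so small that, for large $N$,
$$n\,2^K(6\alpha/\delta)^{\delta K/4}\le N^{-2}.\tag{10}$$
This is possible because $K=\Theta(\ln N)$.

For sets of items $A\subseteq S'$, the *exclusive positions* of $A$ in $S'$ are those of $x(A)\setminus x(S'\setminus A)$. Call $S'$ *regular* if the following hold.

- (R1) $|S'|\le(1+\varepsilon)N_a$ and $L-|x(S')|\ge(z-\varepsilon)L$.
- (R2) Every $A\subseteq S'$ with $|A|\ge\alpha N_a$ has at least $(z-\varepsilon)(e^{\lambda|A|/N_a}-1)L$ exclusive positions.
- (R3) Every single item of $S'$ has at least $\delta K$ exclusive positions.

By (R3), every $A\subseteq S'$ has at least $\delta K|A|$ exclusive positions.

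Say that $S'$ *explains* $y$ if $x(S')\subseteq y$ and $|y\setminus x(S')|\le J$. The decoder lists the union of all regular sets that explain $y$. The transmitted set always explains $y$. It suffices to show that whp it is regular and the list is short.

*Step 2: $S$ is regular whp.* Property (R1) follows from (3).

For (R2), fix $A\subseteq S$ of size $a\ge\max\{1,\alpha N_a\}$. Condition on codewords for $S\setminus A$ whose union satisfies the estimate in (3). By Lemma 2, the expected number of exclusive positions of $A$ is at least
$$(z-\varepsilon/2)(e^{\lambda a/N_a}-1)L .$$
This exceeds the number required by at least $\varepsilon aK/3$. The requirement thus fails with probability at most $2e^{-\varepsilon^2aK/18}$.

There are at most $(e|S|/a)^a$ sets of size $a$. We have $e|S|/a\le N^{o(1)}$ uniformly, since either $N_a=o(\ln N)$ or $\alpha>0$. A union bound proves (R2).

Property (R3) is trivial unless $\rho=0$, in which case $z=1/2$. Condition on the other transmitted codewords, again satisfying (3), and reveal one item's hashes in turn. Each hits a new uncovered position with probability at least $1/2-o(1)$. Fewer than $\delta K$ do so with probability at most
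$$2^{-K(1-h_2(\delta)-o(1))}=N^{-\Omega(1-h_2(\delta))\ln2+o(1)}=o(1/N_a).$$
A union bound proves (R3).

*Step 3: extending an explanation.* Fix $y$, a set $S_0$ of items together with their codewords, and an integer $b\ge\max\{1,\alpha N_a\}$. Let $B$ be a set of $b$ items whose codewords have not been revealed.

If $S_0\cup B$ is regular, then $b\le(1+\varepsilon)N_a$. Apply Lemma 4 with $T=x(S_0)$ and $X=x(B)$, and use concavity and (9). This gives
$$\Pr[S_0\cup B\text{ is regular and explains }y]\le2^{-L\varphi(b/N_a)}\le N^{-(H+3\eta)b}.$$
In the stated range of $b$ we have $en/b\le N^{H+o(1)}$. Consequently, for large $N$,
$$\sum_{|B|=b}\Pr[S_0\cup B\text{ is regular and explains }y]\le N^{-2\eta b}.\tag{11}$$

*Step 4: the list is short when $\rho>0$.* Put $t=\lceil(\Omega+1)N_a/\eta\rceil$. Since $N_a=o(\ln N)$, we have $2^t\le N^\eta$ for large $N$.

Suppose the list for some $y$ has at least $t$ items. We can then select regular explanations $S_1,\dots,S_k$ of $y$, with $S_i$ contributing $b_i\ge1$ new items, such that
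$$b_1+\dots+b_{k-1}<t\le b_1+\dots+b_k=:s .$$
At each stage there are at most $2^t$ choices for the part of $S_i$ already seen. Reveal the codewords stage by stage and apply (11). For given $y$ and $(b_i)$, such a sequence exists with probability at most
$$\prod_i2^tN^{-2\eta b_i}\le N^{-\eta s}.$$
Fewer than $2^s$ sequences $(b_i)$ have sum $s$. The probability that some list has at least $t$ items is therefore at most $2^L\sum_{s\ge t}(2N^{-\eta})^s$, which tends to zero.

*Step 5: the list is short when $\rho=0$.* Condition on a regular $S$ of size $(1+o(1))N_a$ and on its codewords. Whp the remaining codewords have the following two properties.

- (P1) For every jamming set $D$, every regular explanation of $Y\cup D$ has fewer than $\alpha N_a$ items outside $S$.
- (P2) Let $B$ be any set of $b\ge1$ items outside $S$, and let $A\subseteq S$ have size $a\le\min\{2\alpha N_a/\delta,\ \delta Kb/4\}$. Then fewer than $\delta Kb/2$ of the hashes of $B$ fall in $x(A)$.

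For (P1), there are $2^{o(L)}$ choices of $D$ and of the part of the explanation inside $S$. The sum of (11) over $b\ge\alpha N_a$ is $2^{-\Theta(L)}$, so a union bound applies.

For (P2), the case $a=0$ is trivial. Otherwise put $\theta=a/N_a$, so that $|x(A)|\le aK\le\theta L$. There are at most $(3/\theta)^a\le(3/\theta)^{\delta Kb/4}$ choices of $A$. For given $a$ and $b$, the failure probability is at most
$$n^b\,(3/\theta)^{\delta Kb/4}\,2^{Kb}\,\theta^{\delta Kb/2}=\big[n2^K(3\theta)^{\delta K/4}\big]^b\le N^{-2b}$$
by (10). The sum over $a\le N$ and $b\ge1$ tends to zero.

Now let $S'$ be a regular explanation of $Y\cup D$. Put $A=S\setminus S'$ and $B=S'\setminus S$, with sizes $a$ and $b$, and suppose $b\ge1$.

Each exclusive position of $A$ in $S$ is either covered by $B$ or left unexplained by $S'$. Hence
$$\delta Ka\le Kb+J.\tag{12}$$
Since $J=o(L)$, (P1) and (12) give $a\le2\alpha N_a/\delta$. Since $J=o(K^2)$, (12) also gives $a\le\delta Kb/4$. Thus (P2) applies to $A$ and $B$.

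The exclusive positions of $B$ in $S'$ number at least $\delta Kb$, and all lie in $x(A)\cup D$. By (P2), $J\ge\delta Kb/2$. It follows that $b=o(K)$, and then $a=o(K)$ by (12).

We can now apply (P2) to $A$ and each single item of $B$. Every such item must have more than $\delta K/2$ of its exclusive positions in $D$.

For a fixed $D$ of size at most $J$, a Bloom filter has that many positions in $D$ with probability at most $2^K(J/L)^{\delta K/2}$. This is eventually smaller than every fixed negative power of $N$. By Lemma 3, whp only $O(N_a)$ items have this property, for all $D$ at once. The list therefore has $O(N_a)$ items, which proves feasibility.

*Step 6: converse.* By Lemma 1, it remains to treat $\Omega\ln2<\kappa<\min\{\beta,H\}$ for some constant $\kappa$. No jamming is needed here. We adapt the disguised-item argument of [5], [6] to users with messages.

Put $\pi=1/\ln^2N$ and $N'=N_a/\pi$. Generate the activities in two rounds. First nominate each user with probability $p/\pi$ and give each nominee a uniform message. Then activate each nominee with probability $\pi$. Condition on the first round, which whp yields $(1+o(1))N'$ nominees.

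Call a position *crowded* if more than $\ln^4N$ nominees cover it. Whp every crowded position is covered by at least two active users. Discard the nominees with more than $\ln^4N$ uncrowded positions; there are at most $L=o(N')$ of them.

Apply Lemma 5 to the uncrowded parts of the remaining codewords, with $r=0$, $\tau=\kappa\log N$ and $q_j=1-(1-\pi)^{d_j-1}$. There are at most $(\Omega\ln2/\kappa+o(1))N'$ exceptions. Thus $\Theta(N')$ remaining nominees have $\prod q_j\ge N^{-\kappa}$.

For each of these nominees, consider the event that it is active and that other active remaining nominees cover all its uncrowded positions. By Harris's inequality, this event has probability at least $\pi N^{-\kappa}$.

Each event depends on at most $1+\ln^8N$ activity bits, and each bit enters at most that many events. We can therefore select $N^{\beta-o(1)}$ mutually independent events. Since $\kappa<\beta$, whp at least $N^{\beta-\kappa-o(1)}$ transmitted items are disguised.

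If the item of user $u$ is disguised, then $Y=Y^{(u)}$. By (2) with $\Xi=\emptyset$, the expected number of transmitted items that are both disguised and listed is at most
$$\frac{p\,\ell}{M(1-p)}\le N^{\beta-H+o(1)} .$$
Since $\kappa<H$, Markov's inequality shows that whp some disguised item is missed. $\square$

For $M=1$, $\beta>0$ and $J=0$, the value $\Omega_{\rm w}$ agrees with the superset recovery threshold that McMorrow and Scarlett [6] obtained for a fixed number of active users. Prop. 2 shows that $o(\ln^2N)$ adversarial pulses leave this threshold unchanged. The use of exclusive positions to rule out explanations close to the truth is adapted from [4]. The joint decoder above searches exhaustively, and we make no claim about its efficiency.

Since $C_{\rm B}(\rho)<C_{\rm Z}(\rho)$, the threshold $\Omega_{\rm w}$ is strictly below $\Omega_{\rm s}$ exactly when $\beta<H$, that is, when $2\beta<1+\gamma$. For $0<\beta\le H\ln2$ and $\rho=0$, the optimal sum rate falls from one bit to $\ln2$ bits as the budget passes the order $\ln^2N$.

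For a jammer with a fixed fraction $\rho>0$ of the block, the same transition occurs in the number of active users. The optimal sum rate is $C_{\rm Z}(\rho)$ when $N_a/\ln N\to0$, and $C_{\rm B}(\rho)$ when $N_a/\ln N\to\infty$. At $\rho=0.1$ these rates are about $0.62$ and $0.52$ bits. This transition lies within the case $\beta=0$, which [2] left untreated.

Two questions remain open. One is the threshold inside the window $J=\Theta(\ln^2N)$. The other is the threshold for a jammer that must act causally, since the attack in Section IV uses the transmitted codewords in advance.

## References

[1] X. Chen, T.-Y. Chen, and D. Guo, "Capacity of Gaussian many-access channels," *IEEE Trans. Inf. Theory*, 2017.

[2] W. Zhang and L. Huang, "On OR many-access channels," arXiv:1701.03620, 2017.

[3] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, 1970.

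[4] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Information-theoretic and algorithmic thresholds for group testing," *IEEE Trans. Inf. Theory*, 2020.

[5] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combin. Probab. Comput.*, 2021; arXiv:1911.02287.

[6] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374, 2025.

[7] M. Cheraghchi, "Noise-resilient group testing: Limitations and constructions," *Discrete Appl. Math.*, 2013.

[8] H. Q. Ngo, E. Porat, and A. Rudra, "Efficiently decodable error-correcting list disjunct matrices and applications," in *Proc. ICALP*, 2011.

[9] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[10] N. Polyanskii and Y. Zhang, "Codes for the Z-channel," *IEEE Trans. Inf. Theory*, 2023.

[11] M. Mézard and C. Toninelli, "Group testing with random pools: Optimal two-stage algorithms," *IEEE Trans. Inf. Theory*, 2011.

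[12] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inf. Theory*, 2019.

[13] A. Moitra, W. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" in *Proc. STOC*, 2016.

[14] L. C. Baird, W. L. Bahn, and M. D. Collins, "Jam-resistant communication without shared secrets through the use of concurrent codes," U.S. Air Force Academy, Tech. Rep., 2007.
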